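# Entropy, Dimension and the Optimal Error of Deep Generative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator with bounded slopes must put mass between separated modes. We show that this is the zero-dimensional case of a law that holds in every intrinsic dimension, whether or not the data are connected. Suppose that the data have dimension $d$ and min-entropy $H$ at resolution $r$, and that the generator is $\Lambda r$-Lipschitz. Up to a window of width $O(d\log d+1)$, zero error is possible only for $H\le d\log\Lambda$. Past this threshold, the smallest possible total variation error is

$$\Theta_d\Big(\min\Big\{1,\ \frac{\sqrt{H-d\log\Lambda}}{\Lambda}\Big\}^{d+1}\Big).$$

The lower bound holds for every such distribution, every architecture, and all latent and output dimensions. An explicit piecewise affine generator attains it. The proof rests on a dimension-free Gaussian isoperimetric inequality for cycles of arbitrary codimension, with the optimal asymptotic constant.

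## 1 Introduction

Balestriero, Paris and Baraniuk (2020) described a deep generative network (DGN) through its latent partition and per-region slope matrices. For injective generators they expressed the output entropy in terms of these slopes. They also observed experimentally that multimodal targets require extreme slopes and attract spurious samples between the modes. Their work suggests a quantitative question: *how much entropy can a generator with given slopes place on a $d$-dimensional set, and how many of its samples must then miss the set?* A change of variables cannot answer it when the latent dimension exceeds $d$.

For separated modes, Gaussian isoperimetry gives the answer (Tanielian et al., 2020; Salmona et al., 2022; Issenhuth et al., 2023). Tam et al. (2026) derive related bounds on Jacobian norms from isoperimetric and Poincaré inequalities. These arguments need a bottleneck or a heavy tail in the target. The topological obstruction of Cornish et al. (2020) needs an invertible model. We assume none of these, and make three contributions.

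**[C1]** We determine the *optimal error* in terms of dimension, entropy and slope, up to factors that depend only on $d$ (Section 3). The lower bound extends to slopes that are bounded only on average.

**[C2]** We prove a *Gaussian isoperimetric inequality in every codimension*. A cycle of small Gaussian area $m$ bounds a chain of Gaussian volume at most $(1+o(1))\,m/\sqrt{2\log(1/m)}$ (Section 4.1).

**[C3]** We deduce that a latent partition into small cells with small faces has many *junctions of every order* (Section 4.2). A generator must make errors at these junctions (Section 5).

## 2 Background

**Generators.** A generator is a Lipschitz map $G:\mathbb R^S\to\mathbb R^D$. Its input is standard Gaussian, with law and density both written $\gamma$, and its output has law $\mu$. Uniform inputs are covered too, since they are 1-Lipschitz images of $\gamma$. Let $\|DG\|_q$ be the $L^q(\gamma)$ norm of the operator norm of the Jacobian. For a continuous piecewise affine (CPA) generator with regions $\omega$ and slopes $A_\omega$,

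$$\|DG\|_q^q=\sum_\omega\gamma(\omega)\|A_\omega\|^q,\qquad \|DG\|_\infty=\max_\omega\|A_\omega\|.$$

Throughout, $p=d+2$, and $c,C$ are positive absolute constants that may change from line to line.

**Chains.** A *chain* is an integer multiplicity rectifiable current in $\mathbb R^S$ whose mass and boundary mass are locally finite. It is a *cycle* if its boundary is zero. Its *Gaussian mass* is $|T|=\int\gamma\,d\|T\|$. We use the following facts (Simon, 1983, §§11, 26, 27, 30).

- The boundary of a chain is a chain.
- A sequence of chains with locally uniformly bounded masses and boundary masses has a subsequence converging weakly to a chain. Gaussian mass is lower semicontinuous under this convergence.
- A chain has an approximate tangent plane, with multiplicity at least one, almost everywhere.
- A cycle of codimension zero is an integer multiple of $\mathbb R^S$.

We also use the logarithmic Sobolev inequality of Gross (1975):

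$$\int g^2\log\frac{g^2}{\|g\|_2^2}\,d\gamma\le2\int|\nabla g|^2d\gamma .\tag{1}$$

## 3 The Error of a DGN on Low-Dimensional Data

### 3.1 Dimension and Entropy at a Given Resolution

We measure dimension by the usual fixed-scale form of covering dimension.

**Definition 1.** A **$(d,r)$-cover** is a countable family of nonempty closed sets $X_i\subset\mathbb R^D$ such that no point lies in more than $d+1$ of their open $r$-neighborhoods $U_i$. A distribution $\nu$ belongs to $\mathcal P(d,r,H)$ if some $(d,r)$-cover satisfies $\nu(\bigcup_iX_i)=1$ and $\nu(U_i)\le e^{-H}$ for all $i$.

For example, $N$ equally likely modes at mutual distance at least $2r$ give $d=0$ and $H=\log N$. A compact $d$-manifold or $d$-dimensional polyhedron has $(d,r)$-covers by sets of any prescribed small diameter, once $r$ is small enough. For sparse data, $r$ need not depend on the ambient dimension.

**Lemma 1.** Let $r=1/(4(d+1))$. The points of $\mathbb R^D$ with at most $d$ non-integer coordinates are covered by a $(d,r)$-cover in which each $U_i$ lies in an open axis-parallel unit cube. (Proof in Appendix A.1.)

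### 3.2 The Optimal Error

Let $E^*(d,H,\Lambda)$ be the infimum of $\mathrm{TV}(\mu,\nu)$ over all $S$ and $D$, all $\nu\in\mathcal P(d,r,H)$, and all $\Lambda r$-Lipschitz generators. By scaling, it does not depend on $r$.

**Theorem 1.** Let $d\ge0$, $\Lambda\ge1$ and $h=H-d\log\Lambda$. If $h\le-d\log(4p)$, then $E^*=0$. If $h\ge Cp\log p$, then

$$\big(c\,p^{-4}\,\theta\big)^{d+1}\ \le\ E^*(d,H,\Lambda)\ \le\ \big(C\,p^{3}\,\theta\big)^{d+1},\qquad\theta=\min\Big\{1,\frac{\sqrt h}{\Lambda}\Big\}.$$

The upper bounds are achieved by CPA generators. (Proof in Appendix A.6.)

The lower bound applies to every distribution in the class. The upper bound exhibits one distribution for which it is tight, and others may be harder. We do not determine $E^*$ between the two ranges of $h$, or the best powers of $p$.

The lower bound is the case $q=\infty$ of a statement about averaged slopes.

**Theorem 2.** Let $d+1<q\le\infty$, $\Lambda\ge1$ and $\|DG\|_q\le\Lambda r$. Assume that $h=(1-d/q)H-d\log\Lambda\ge Cp\log p$. Then

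$$\eta^{\,1-(d+1)/q}\ \ge\ \Big(c\,p^{-4}\min\Big\{1,\frac{\sqrt h}{\Lambda}\Big\}\Big)^{d+1}\tag{2}$$

for each of the following quantities $\eta$:

(a) the off-manifold mass $\mu(\mathbb R^D\setminus\bigcup_iX_i)$, for any $(d,r)$-cover with $\mu(U_i)\le2e^{-H}$ for all $i$;

(b) the distance $\mathrm{TV}(\mu,\nu)$, for any $\nu\in\mathcal P(d,r,H)$.

(Proof in Appendix A.5.)

Part (a) says that a diverse generator must leave the data set. Applied to the closed $r/2$-neighborhoods of the $X_i$ at resolution $r/2$, it counts only samples more than $r/2$ away from the data.

For $d=0$ we recover the rate $\sqrt{\log N}/\Lambda$ of Tanielian et al. (2020). At zero error, the restriction $H\le d\log\Lambda+O_d(1)$ is an inequality of waist type (Gromov, 1983, 2003; Karasev and Volovikov, 2011). To our knowledge, the rate beyond this threshold is new for every $d\ge1$.

### 3.3 Application: Entropy Budget and Latent Dimension

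Solving Theorem 1 for $H$ shows that an error $\varepsilon<(cp^{-4})^{d+1}$ permits at most

$$H\ \le\ d\log\Lambda+Cp\log p+Cp^{8}\,\Lambda^2\varepsilon^{2/(d+1)}.\tag{3}$$

Conversely, $H=d\log\Lambda+cp^{-6}\Lambda^2\varepsilon^{2/(d+1)}$ is achievable whenever its second term is at least $Cp\log p$. We draw two conclusions.

First, the term $d\log\Lambda$ is the log-determinant in the entropy formula of Balestriero et al. (2020), and the last term of (3) is what extra latent dimensions can add. Indeed, suppose that $S=d$. A latent ball of radius $R\ge1$ splits into at most $(CR\Lambda)^d$ sets whose images have diameter less than $r$. Its image therefore has $\nu$-measure at most $(CR)^de^{-h}$, and the error tends to one as $h\to\infty$. A larger latent space can lower the error to order $\theta^{d+1}$, but no further. Our construction uses $S=\lceil e^{2h}\rceil$, which we have not optimized.

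Second, an $L$-layer ReLU generator satisfies $\|DG\|_\infty\le(L^{-1}\sum_\ell\|W_\ell\|_F^2)^{L/2}$. Thus (3) limits the entropy compatible with a given Tikhonov penalty and a given error. The limit holds at every width, and for connected data as well as multimodal data.

## 4 Gaussian Isoperimetry in Every Codimension

### 4.1 Filling Small Cycles

The Gaussian isoperimetric inequality implies that a boundary of small area $m$ has a side of measure at most about $m/\sqrt{2\log(1/m)}$. The same estimate holds in any codimension.

**Theorem 3.** Let $Z$ be a cycle of codimension $k$ in $\mathbb R^S$, with $1\le k<S$, and let $K>0$. If $|Z|<e^{-K^2-2k}$, then $Z=\partial E$ for a chain $E$ with

$$|E|\le|Z|/K .$$

For fixed $k$ and $|Z|\to0$, one can take $|E|\le(1+o(1))|Z|/\sqrt{2\log(1/|Z|)}$, uniformly in $S$. This asymptotic constant is optimal. (Proof in Appendix A.2.)

Following Almgren (1986), the proof reduces filling to an area bound for surfaces of bounded mean curvature. To obtain that bound, we combine (1) with a monotonicity computation in the style of Huisken (1990) and Colding and Minicozzi (2012). Ecker (2000) proved a related logarithmic Sobolev inequality on submanifolds.

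### 4.2 Application: Junctions of a Latent Partition

**Definition 2.** Smooth functions $s_0,\dots,s_n$ on $\mathbb R^S$ define cells $C_i=\{s_i=\max_ls_l\}$ and faces $F_\rho=\bigcap_{i\in\rho}C_i$. The partition is **regular** if, at every point, the gradients of the maximal $s_i$ are affinely independent.

In a regular partition, $F_\rho$ is a submanifold with corners of codimension $\#\rho-1$. The cell $C_0$ will hold the errors of the generator.

**Theorem 4.** Consider a regular partition and a number $K\ge2$. Suppose that, for every $v\ge1$,

$$\sum_{v\in\rho,\ 0\notin\rho,\ \#\rho\le d+1}|F_\rho|\ \le\ \beta,\qquad\text{where}\quad Kp^d\beta<e^{-K^2-2p}.\tag{4}$$

Let $m_j$ be the total Gaussian mass of the codimension-$j$ faces with $0\in\rho$. Let $m'$ be that of the codimension-$(d+1)$ faces with $0\notin\rho$. Then

$$1\ \le\ \sum_{j=0}^{d+1}\frac{j!\,m_j}{K^j}+\frac{(d+2)!\,m'}{K^{d+1}}.\tag{5}$$

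(Proof in Appendix A.3.)

If $C_0$ is empty and $\beta$ is small, the set where $d+2$ cells meet therefore has mass at least $c_d(\log(1/\beta))^{(d+1)/2}$. For $d=0$ this concerns total perimeter, as does the sharp multi-bubble theorem of Milman and Neeman (2022). The proof adapts the successive fillings of Gromov (1983, 2010), and gains a factor $K$ at each step from Theorem 3.

## 5 The Latent Partition Induced by a Cover

It remains to pull a cover of the data back to a regular partition. The faces must be controlled around all cells at once, although a cell can have arbitrarily many neighbors. We achieve this with local random perturbations, in the spirit of the averaging argument of Federer and Fleming (1960).

**Lemma 2.** Let $X_1,\dots,X_n$ be a $(d,r)$-cover, and let $\|DG\|_q\le\Lambda r$ with $q>d+1$. Put $V_i=G^{-1}(U_i)$ for $i\ge1$, and $V_0=G^{-1}(\mathbb R^D\setminus\bigcup_iX_i)$. There is a regular partition with $C_v\subset V_v$ and

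$$\sum_{v\in\rho,\ \#\rho=j+1}|F_\rho|\ \le\ M\lambda^j\gamma(V_v)^{1-j/q}\tag{6}$$

for all $0\le v\le n$ and $0\le j\le d+1$, where $M=p(4p)^p$ and $\lambda=256p^2\Lambda$. (Proof in Appendix A.4.)

At most $d+1$ of the cells $C_1,\dots,C_n$ meet at any point, so $m'=0$. Inequality (5) then forces the error cell to have large faces, and (6) converts this into a lower bound on $\gamma(V_0)$.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Lemma 1

A face $f$ of the integer lattice has a set $I$ of free coordinates, with $x_i\in[n_i,n_i+1]$ for $i\in I$ and $x_i=n_i$ otherwise. For $\#I\le d$, put

$$g_f(x)=\min\Big\{\tfrac12,\ \min_{i\in I}\min(x_i-n_i,\ n_i+1-x_i)\Big\}-\max_{i\notin I}|x_i-n_i|,$$

where an empty maximum is zero. Let $X_f=\{g_f\ge2r\}$. Since $g_f$ is 2-Lipschitz, $U_f\subset\{g_f>0\}$, and this set lies in an open unit cube.

If $g_f(x)>0$, then $I$ consists of the $\#I$ coordinates farthest from $\mathbb Z$, and $x$ determines all the $n_i$. So $x$ lies in at most one $U_f$ of each dimension $0,\dots,d$.

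Now let $x$ have at most $d$ non-integer coordinates. Sort the distances of its coordinates to $\mathbb Z$ as $\delta_1\ge\delta_2\ge\cdots$, append zeros, and put $\delta_0=1/2$. Since $\delta_{d+1}=0$, some $j\le d$ has $\delta_j-\delta_{j+1}\ge2r$. Rounding all but the first $j$ of these coordinates gives a face $f$ with $x\in X_f$. ∎

### A.2 Proof of Theorem 3

**Step 1: a minimizer.** Minimize $|Z-\partial E|+K|E|$ over chains $E$. Along a minimizing sequence, $E$ and $\partial E$ have locally bounded masses, so a minimizer exists. Put $T=Z-\partial E$. Comparison with $E=0$ gives

$$|T|+K|E|\le|Z|.$$

It suffices to show that $T\ne0$ implies $|T|\ge e^{-K^2-2k}$.

Assume $T\neq0$ and let $\mathfrak m=\gamma\|T\|$. For a smooth compactly supported vector field $V$, push $T$ forward by $z\mapsto z+sV(z)$. The result differs from $T$ by the boundary of the swept chain. That chain has Gaussian mass at most $|s|\int|V^\perp|\,d\mathfrak m+o(s)$, where $V^\perp$ is the component normal to $T$. Minimality, for both signs of $s$, gives

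$$\Big|\int(\operatorname{div}_TV-z\cdot V)\,d\mathfrak m\Big|\le K\int|V^\perp|\,d\mathfrak m.\tag{7}$$

Since $\mathfrak m$ is finite, cutoffs extend (7) to fields that decay at a Gaussian rate together with their derivatives.

**Step 2: tails.** Take $V=\zeta(|z|)z$ with $\zeta(s)=e^{s^2/4}\chi(s/R)$, where $\chi$ is a smooth nonincreasing cutoff equal to one near zero. Since $\zeta'(s)\le s\zeta(s)/2$, (7) gives

$$\int\Big(\tfrac12|z|^2-K|z|-S\Big)\zeta\,d\mathfrak m\le0.$$

The bracket exceeds one outside a fixed ball. Letting $R\to\infty$ yields $\int e^{|z|^2/4}d\mathfrak m<\infty$.

**Step 3: monotonicity.** For $0<t<1$, put $\tau=1-t^2$ and define

$$R_t(z,y)=\tau^{-S/2}\exp\Big(\frac{|y|^2}2-\frac{|tz-y|^2}{2\tau}\Big),\qquad u_t(y)=\int R_t(z,y)\,d\mathfrak m(z).$$

The Mehler kernel $R_t$ is symmetric and integrates to one against $\gamma$. It also satisfies $\int R_t(z,x)R_{t'}(x,y)\,d\gamma(x)=R_{tt'}(z,y)$.

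Fix $y$, and set $Y=tz-y$ and $V=R_tY$. Writing $Y^\top$ for the tangential component, direct differentiation gives

$$\operatorname{div}_TV-z\cdot V=R_t\Big((S-k)t-\frac t\tau|Y^\top|^2-z\cdot Y\Big),$$

$$\tau\,\partial_tR_t=R_t\Big(St-\frac t\tau|Y|^2-z\cdot Y\Big).$$

Subtract these identities and apply (7):

$$\tau\,\partial_tu_t(y)\le\int R_t\Big(kt+K|Y^\perp|-\frac t\tau|Y^\perp|^2\Big)d\mathfrak m\le\Big(kt+\frac{K^2\tau}{4t}\Big)u_t(y).$$

Hence

$$t\longmapsto\tau^{k/2}\,t^{-K^2/4}\,u_t(y)\quad\text{is nonincreasing.}\tag{8}$$

Next, observe that

$$(2\pi\tau)^{k/2}u_t(y)=(2\pi\tau)^{-(S-k)/2}\int e^{-|z-ty|^2/(2\tau)}\,d\|T\|(z),$$

and that $|y-ty|=o(\sqrt\tau)$ as $t\to1$. If $T$ has a tangent plane of multiplicity at least one at $y$, the right side has lower limit at least one. By (8),

$$u_t(y)\ge(2\pi)^{-k/2}t^{K^2/4}\qquad\text{for }\mathfrak m\text{-almost every }y.\tag{9}$$

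**Step 4: the area bound.** Let $Q(t)=\int u_t\,d\mathfrak m$. This is finite by Step 2, because $R_t(z,y)\le\tau^{-S/2}e^{(|z|^2+|y|^2)/4}$. The function $g=u_{\sqrt t}$ satisfies

$$\|g\|_{L^1(\gamma)}=|T|,\qquad\|g\|_{L^2(\gamma)}^2=Q(t).$$

Its Hermite expansion has the form $\sum_jt^{j/2}\Pi_j$, where $\Pi_j$ has degree $j$ and does not depend on $t$. Therefore $\int|\nabla g|^2d\gamma=tQ'(t)$. Integrating (8) against $\mathfrak m$ shows that $tQ'/Q\le K^2/4+kt^2/\tau$.

Jensen's inequality for the probability measure $g^2\gamma/Q$, followed by (1), now gives

$$\log\frac{Q}{|T|^2}\le\frac1Q\int g^2\log\frac{g^2}Q\,d\gamma\le\frac{K^2}2+\frac{2kt^2}\tau.$$

By (9), $Q\ge(2\pi)^{-k/2}t^{K^2/4}|T|$. Thus

$$\log\frac1{|T|}\le\Big(\frac12+\frac14\log\frac1t\Big)K^2+\Big(\frac{2t^2}{1-t^2}+\frac{\log2\pi}2\Big)k.$$

At $t=1/2$ the right side is at most $K^2+2k$, which proves the first claim. Taking $t$ close to one proves the asymptotic claim.

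**Optimality.** Write $z=(z',z'')\in\mathbb R^{S-k}\times\mathbb R^k$, and let $Z=\{z''=y\}$ with $|y|=a$. Then $|Z|=(2\pi)^{-k/2}e^{-a^2/2}$. Put $f(s)=(2\pi)^{-k/2}\int_s^\infty e^{-x^2/2}dx$. The form $f(|z''|)\gamma(z')\,dz'$ has norm at most $C\gamma(z)$, and its differential has norm at most $\gamma(z)$. After smoothing and cutoffs, Stokes' formula shows that every filling has $|E|\ge f(a)$. As $a\to\infty$, we have $f(a)\sim|Z|/a$. ∎

### A.3 Proof of Theorem 4

Adding unused coordinates changes no Gaussian mass, so assume $S\ge d+2$.

**Replacing one face.** Let $F$ be a chain of codimension $j\le d$ with $K|F|<e^{-K^2-2p}$. We claim that there is a chain $E$, with $E=0$ when $j=0$, such that

$$|F+\partial E|\le|\partial F|/K,\qquad|E|\le|F|.\tag{10}$$

If $|F|\le|\partial F|/K$, take $E=0$. Otherwise $|\partial F|<K|F|$, and Theorem 3 gives a chain $B$ with $\partial B=\partial F$ and $|B|\le|\partial F|/K<|F|$. The cycle $B-F$ is then nonzero and has mass less than $2|F|\le K|F|$.

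For $j=0$ this is impossible, since a nonzero cycle of codimension zero has mass at least one. For $j\ge1$, Theorem 3 gives $B-F=\partial E$ with $|E|\le2|F|/K\le|F|$. This proves the claim.

**Replacing all faces.** Orient the cells by $\mathbb R^S$. For an ordered tuple $\rho$, orient $F_{\rho l}$ as part of the boundary of $F_\rho$. The resulting chains are alternating in their indices: swapping the last two reverses the sign because $\partial\partial=0$, and the other swaps follow by induction. With repeated indices giving zero, we have

$$\partial F_\rho=\sum_lF_{\rho l}\quad(0\notin\rho,\ 1\le\#\rho\le d+1),\qquad\sum_{v=0}^nF_v=\mathbb R^S.\tag{11}$$

Process the levels $j=d,d-1,\dots,1$ in turn. At level $j$, apply (10) to the current $F_\rho$ for each set $\rho$ with $0\notin\rho$ and $\#\rho=j+1$. Extend the resulting chains $E_\rho$ to all orderings by alternation. Then make the replacements

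$$F_\rho\leftarrow F_\rho+\partial E_\rho,\qquad F_\alpha\leftarrow F_\alpha+\sum_{l\ne0}E_{\alpha l}\quad(0\notin\alpha,\ \#\alpha=j).$$

These preserve (11). For tuples of size $j+1$, neither side changes. For tuples $\alpha$ of size $j$, both sides gain $\sum_{l\ne0}\partial E_{\alpha l}$. For tuples $\alpha'$ of size $j-1$, the sum gains $\sum_{l,l'\ne0}E_{\alpha'll'}=0$. When $j=1$, this last cancellation preserves the second identity in (11).

We must check that (10) applies at each level. Let $b_j(v)$ be the sum of $|F_\rho|$ over the sets $\rho\ni v$ with $0\notin\rho$ and $\#\rho=j+1$, after all levels above $j$ have been processed. By (4) and (10),

$$b_d(v)\le\beta,\qquad b_{j-1}(v)\le\beta+j\,b_j(v).$$

So $b_j(v)\le(d+1)^{d-j}\beta\le p^d\beta$. Hence (10) applies at every level, including $j=0$, where it requires no replacement.

**Summing the masses.** Let $f_j$ be the final total mass of the codimension-$j$ chains with $0\notin\rho$. Faces of codimension $d+1$, and faces with $0\in\rho$, were never changed. Thus $f_{d+1}=m'$, and (10) and (11) give

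$$f_j\le\frac{m_{j+1}+(j+2)f_{j+1}}K\qquad(0\le j\le d).$$

The second identity in (11) gives $1\le m_0+f_0$. Iterating the recursion proves (5). ∎

### A.4 Proof of Lemma 2

**Scores.** Put

$$a_i=\big(1-\operatorname{dist}(G,X_i)/r\big)_+\quad(i\ge1),\qquad a_0=1-\max_{i\ge1}a_i.$$

Then $\{a_i>0\}=V_i$, and $|\nabla a_i|\le\|DG\|/r$ almost everywhere. At each point at most $p$ of the $a_i$ are positive, and the largest is at least $1/2$.

Let $\delta=1/(8p)$. For each nonempty $\sigma\subset\{0,\dots,n\}$ with $\#\sigma\le p$, define

$$g_\sigma=\min_{i\in\sigma}a_i-\max_{i\notin\sigma}a_i,\qquad O_\sigma=\{g_\sigma>\delta\},\qquad P_\sigma=\{g_\sigma>3\delta\},$$

where an empty maximum is zero. The sets $O_\sigma$ with a given $\#\sigma$ are disjoint. Sorting the $a_i$ and appending zeros produces a gap of at least $1/(2p)=4\delta$ at every point. So the open sets $P_\sigma$ cover $\mathbb R^S$, with multiplicity at most $p$.

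Choose a smooth compactly supported mollifier $\kappa$, and put

$$\tilde a_i=\kappa*a_i,\qquad w_\sigma=\kappa*\min\{1,(g_\sigma/\delta-3/2)_+\},\qquad N=\kappa*\|DG\|/r.$$

We have $|\nabla\tilde a_i|\le N$ and $|\nabla w_\sigma|\le2N/\delta$. Since $G$ is Lipschitz, a sufficiently narrow $\kappa$ also ensures that

$$|\tilde a_i-a_i|\le\delta/4,\qquad\operatorname{supp}w_\sigma\subset O_\sigma,\qquad w_\sigma=1\text{ on }P_\sigma,\qquad\|N\|_{L^q(\gamma)}\le2\Lambda.$$

Draw independent variables $\xi_{\sigma,i}$, for $i\in\sigma$, uniformly from $[0,\delta/(4p)]$. Define

$$s_i=\tilde a_i+\sum_{\sigma\ni i}\xi_{\sigma,i}w_\sigma.$$

Then $|s_i-a_i|\le\delta/2$ and $|\nabla s_i|\le2N$. On $C_i$ we therefore have $a_i\ge\max_la_l-\delta$. It follows that $C_i\subset V_i$, and that

$$C_i\cap O_\sigma=\varnothing\quad\text{unless }i\in\sigma.\tag{12}$$

**Expected masses.** Fix $\rho\subset\sigma$ with $\#\rho=j+1$, fix $i_0\in\rho$, and condition on all parameters except $\xi_\sigma=(\xi_{\sigma,i})_{i\in\sigma}$. On $P_\sigma$, the equations $s_i=s_{i_0}$ for $i\in\rho$ take the form

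$$\Phi(z)=(\xi_{\sigma,i_0}-\xi_{\sigma,i})_{i\in\rho\setminus\{i_0\}}.$$

The smooth map $\Phi$ does not depend on $\xi_\sigma$, and its $j$-dimensional Jacobian is at most $(4N)^j$. The right side has density at most $(32p^2)^j$. By Sard's theorem and (12), the partition is almost surely regular. By the coarea formula,

$$\mathbb E\,|F_\rho\cap P_\sigma|\le(128p^2)^j\int_{P_\sigma}N^jd\gamma.$$

If $V_v$ is empty, so is $C_v$, and (6) is trivial. Otherwise define

$$W_v=\sum_{j=0}^{d+1}\ \sum_{v\in\rho,\ \#\rho=j+1}\frac{|F_\rho|}{\lambda^j\gamma(V_v)^{1-j/q}}.$$

The sets $P_\sigma$ with $v\in\sigma$ lie in $V_v$ and overlap at most $p$ times. Each such $\sigma$ contains at most $\binom{p-1}j$ sets $\rho\ni v$ of size $j+1$. Hölder's inequality therefore gives $\mathbb EW_v\le p2^{p-1}$.

**A simultaneous choice.** We fix the parameters in $p$ stages. Stage $k$ fixes all $\xi_\sigma$ with $\#\sigma=k$, and all expectations are conditional on the earlier stages.

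Split $W_v$ into the contributions $W_v^\sigma$ from the disjoint sets $O_\sigma$ with $\#\sigma=k$, and a remainder. The remainder depends on no stage-$k$ parameter. The term $W_v^\sigma$ depends on no stage-$k$ parameter except $\xi_\sigma$. By (12), it vanishes unless $v\in\sigma$.

Each $\xi_\sigma$ thus affects at most $p$ terms. By Markov's inequality, with probability at least $1/2$ it satisfies

$$\mathbb E[W_v^\sigma\mid\xi_\sigma]\le2p\,\mathbb EW_v^\sigma\qquad\text{for all }v\in\sigma.$$

These events are independent, so all of them hold with positive probability. By Fubini's theorem, we can choose such parameters while keeping the partition regular for almost every choice of the later ones.

Each stage multiplies every $\mathbb EW_v$ by at most $2p$. After $p$ stages, $W_v\le(2p)^pp2^{p-1}\le M$ for all $v$. This implies (6). ∎

### A.5 Proof of Theorem 2

Assume $S\ge d+2$ by adding unused coordinates.

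(a) Finite subfamilies have off-manifold masses decreasing to $\eta$, so we may assume that the cover is finite. Take the partition from Lemma 2. It has $m'=0$ and $m_j\le M\lambda^j\eta^{1-j/q}$.

For $v\ge1$ we have $\gamma(V_v)\le\min\{1,2e^{-H}\}$. The sum in (4) is therefore at most

$$\beta=2pM(256p^2)^de^{-h}\le e^{C'p\log p-h},$$

with $C'$ absolute. If $h\ge Cp\log p$ and $C$ is large enough, then $K=\sqrt{h/2}$ is at least $2$ and satisfies (4). Theorem 4 gives

$$1\le M\sum_{j=0}^{d+1}\Big(\frac{p\lambda}K\Big)^j\eta^{1-j/q}\le pM\max\Big\{1,\frac{p\lambda}K\Big\}^{d+1}\eta^{1-(d+1)/q}.$$

Since $pM\le(128p)^{d+1}$ and $p\lambda/K\le Cp^3\Lambda/\sqrt h$, this is (2).

(b) Let $\varepsilon=\mathrm{TV}(\mu,\nu)$, and take a cover witnessing $\nu\in\mathcal P(d,r,H)$. Call $i$ heavy if $\mu(U_i)>2e^{-H}$. For heavy $i$,

$$\nu(U_i)\le\mu(U_i)-\nu(U_i)\le(\mu-\nu)_+(U_i).$$

By the multiplicity bound, the heavy sets have total $\nu$-measure at most $(d+1)\varepsilon$. The union of the remaining $X_i$ thus has $\mu$-measure at least $1-p\varepsilon$.

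Part (a), applied to these sets, gives (2) with $\eta=p\varepsilon$. If no set remains, then $p\varepsilon\ge1$ and the same inequality is trivial. Since $p\le2^{d+1}$, halving $c$ gives the claim. ∎

### A.6 Proof of Theorem 1

The lower bound is Theorem 2(b) with $q=\infty$. For the upper bounds, take $r=1/(4(d+1))$ and the cover of Lemma 1.

**Below the threshold.** Let $G(z)=\Lambda rz$ on $\mathbb R^d$, and let $\nu=\mu$. Each unit cube has mass at most $(4p/\Lambda)^d$. This is at most $e^{-H}$ when $h\le-d\log(4p)$. For $d=0$, use a constant generator.

**The generator above the threshold.** Put $S=\lceil e^{2h}\rceil$ and $\ell=\Lambda/(8p^{3/2})$. Sort the latent coordinates as $z_{(1)}\ge z_{(2)}\ge\cdots$, and let $t_j=\ell(z_{(1)}-z_{(j+1)})$. Define $G(z)=(a,b)\in\mathbb R^{S+d}$ by

$$a_i=\big(\min\{1,t_{d+1}\}-\ell(z_{(1)}-z_i)\big)_+\quad(i\le S),\qquad b_j=(t_j-1)_+\quad(j\le d).$$

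This map is CPA. At most $d+1$ of the $a_i$ are nonzero. Each slope matrix therefore has at most $2d+1$ nonzero rows, each of norm at most $\sqrt2\,\ell$. Hence $\|DG\|_\infty\le2\sqrt p\,\ell\le\Lambda r$.

Let $\mathcal E=\{t_{d+1}\ge1\}$, and let $\nu$ be the law of $G(z)$ given $\mathcal E$. Then $\mathrm{TV}(\mu,\nu)\le\gamma(\mathcal E^c)$. On $\mathcal E$, the sorted entries of $a$ are

$$1,\ (1-t_1)_+,\ \dots,\ (1-t_d)_+,\ 0,\ \dots,\ 0.$$

For each $j$, at most one of $(1-t_j)_+$ and $b_j$ is nonzero. So $G(z)$ has at most $d$ non-integer coordinates, and the cover of Lemma 1 carries $\nu$.

**Density of the gaps.** Let $1\le k\le d+1$. Given $z_{(k+1)}=u$, the $k$ largest coordinates are the sorted values of independent Gaussians conditioned to exceed $u$. Each of these has density at most $1+u_+$. The gaps $(z_{(1)}-z_{(j+1)})_{j\le k}$ are a volume-preserving linear image of $(z_{(j)}-u)_{j\le k}$. Their joint density is therefore at most

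$$k!\,\mathbb E\big(1+(z_{(1)})_+\big)^k\le B^k,\qquad B=Cp^{3/2}\sqrt h.$$

Here we used the Gaussian tail bound for a maximum and $\log S\le3h$.

Put $x=B/\ell=8Cp^3\sqrt h/\Lambda$. If $x>1/2$, the claimed upper bound is at least one for a suitable absolute constant. It then holds because $\mathcal P(d,r,H)$ contains uniform distributions on sufficiently many separated points. Otherwise $\theta=\sqrt h/\Lambda$, and

$$\gamma(\mathcal E^c)\le x^{d+1}\le1/2.$$

**Entropy.** Fix a set $U_f$ of the cover and an output $(a,b)\in U_f\cap G(\mathcal E)$. Any other output $(a',b')$ in this set differs from it by less than one in every coordinate.

The index of the largest latent coordinate producing $(a',b')$ has $a'_i=1$, and hence $a_i>0$. This leaves at most $d+1$ choices for that index. Moreover, $t_j=1-a_{(j+1)}+b_j$ on $\mathcal E$. So each of $t_1,\dots,t_d$ is confined to an interval of length $2$.

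The index of the maximum is uniform and independent of the order statistics. Consequently,

$$\nu(U_f)\le\frac{2(d+1)}S(2x)^d\le2p\,(Cp^3\sqrt h)^d\,e^{-2h}\Lambda^{-d}\le e^{-h}\Lambda^{-d}=e^{-H},$$

where the last inequality holds when $h$ is a sufficiently large multiple of $p\log p$. Thus $\nu\in\mathcal P(d,r,H)$ and $\mathrm{TV}(\mu,\nu)\le(Cp^3\theta)^{d+1}$. ∎
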